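\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}

\title{Polynomial Complexity of a Deterministic Nelder--Mead--Type Method That Learns Its Own Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nelder and Mead added expansions and contractions to simplex search so that the simplex could adapt to the curvature of the objective. The existing complexity bounds for simplex search keep the simplex regular, and they grow linearly with the condition number. We give a deterministic, affine--invariant, comparison--based variant for which the adaptation can be proved. Its shape changes only when the worst vertex moves along the usual Nelder--Mead line, and the shape is never tested or reset. The key is an exact conservation law: with coefficients given by a scalar recursion, any sequence of such moves acts as a rank--one variable--metric update along the net displacement. On smooth strongly convex functions the method needs $\cO(\kappa n^4(n\log(\kappa\chi)+\log(\Delta/\varepsilon)))$ evaluations. Here $\kappa$ is the condition number after the best linear change of variables, $\chi$ measures the mismatch of the initial simplex, and $\Delta$ is the initial gap. For quadratics $\kappa=1$, and the conditioning enters only through a logarithm. With no tuning, the method converges on every $C^2$ function with positive definite Hessian and a minimizer, at a linear rate that depends only on $n$. It also has polynomial complexity on self--concordant functions.
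\end{abstract}

\section{Introduction}\label{sec:intro}

In derivative--free optimization (DFO), a function $f$ on $\R^n$ has to be minimized from its values alone~\cite{Conn09,Lar19}. Simplex--type methods keep $n+1$ affinely independent points and repeatedly move the worst of them through the centroid of the others. They come in two kinds.

\textbf{Fixed--shape methods} go back to Spendley, Hext and Himsworth~\cite{Spe62}. They only reflect and shrink, so a regular simplex stays regular. Cao, Wen and Yuan~\cite{Cao23} bounded the complexity of pure reflection. Cao, Hu and Wang~\cite{CHW25} added shrinking and analyzed the resulting regular simplicial search method (RSSM). For an $L$--smooth, $\mu$--strongly convex function their bound is proportional to $(L/\mu)\log(1/\varepsilon)$. Some power of $L/\mu$ is unavoidable with a regular simplex, even on quadratics (Remark~\ref{rem:sep}).

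\textbf{Variable--shape methods}, beginning with Nelder and Mead~\cite{Nel65}, were designed to remove this dependence on scaling. The deformation that should help them can also flatten the simplex and lead it to a nonstationary point~\cite{Mck98}. Cao, Hu and Wang leave the complexity of these methods to future work. Glasmachers and Krause~\cite{Gla22} point out that they know of no analysis giving the Nelder--Mead method a rate independent of the conditioning, even on convex quadratics.

This paper shows that moves of the worst vertex can learn a preconditioner in polynomially many steps. We propose the \emph{labelled simplicial search method} (LSSM), in which each vertex carries one extra number that is used to set the expansion and contraction coefficients. Our contributions are the following.

\begin{itemize}
\item We find an exact conservation law for Nelder--Mead moves. It determines the shape of the simplex after any number of steps, whichever vertices were moved (Lemma~\ref{lem:law} and Theorem~\ref{thm:rankone}).
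\item On smooth strongly convex functions, LSSM needs $\cO(\kappa n^4(n\log(\kappa\chi)+\log(\Delta/\varepsilon)))$ evaluations from any initial simplex, where $\kappa$ is the condition number in the best Euclidean norm (Theorem~\ref{thm:sc}). The method is not told that norm. The ordinary ratio $L/\mu$ enters only through $\log\chi$. A polynomial bound also holds when $\kappa$ is unknown.
\item With a parameter that depends only on $n$, LSSM converges on every $C^2$ function with positive definite Hessian and a minimizer. The asymptotic rate is $\exp(-\Omega(n^{-4}))$ per evaluation for all such functions (Theorem~\ref{thm:c2}).
\item With the same parameter, LSSM minimizes a self--concordant function in a number of evaluations polynomial in $n$, the initial gap, $\log\chi$ and $\log(1/\varepsilon)$ (Theorem~\ref{thm:selfc}).
\end{itemize}

These theorems do not cover the standard Nelder--Mead method. LSSM uses other coefficients, and it may double the simplex about its best vertex as well as halve it. Our global results need convexity. The power of $n$ is higher than in~\cite{CHW25}, and the numerical constants are chosen for ease of checking and are far too large for practical use.

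Section~\ref{sec:prelim} develops the geometry and Section~\ref{sec:alg} states the algorithm. Sections~\ref{sec:sc} and~\ref{sec:vary} contain the complexity analysis, and Section~\ref{sec:conc} concludes.

\subsection{Related Work}

Lagarias et al.~\cite{Lag98} analyzed the Nelder--Mead method in dimensions one and two. Lagarias, Poonen and Wright~\cite{Lag12} proved convergence in dimension two, without expansions, for $C^2$ functions with positive definite Hessian and bounded level sets. Theorem~\ref{thm:c2} treats the same function class in every dimension $n\ge2$.

Kelley~\cite{Kel99}, Tseng~\cite{Tse99}, and Price, Coope and Byatt~\cite{Pri02} guard against failure by sufficient decrease combined with restarts or with control of the shape. These safeguards limit the harm done by deformation, but their analyses do not show that deformation helps. Gao and Han~\cite{Gao12} proposed an expansion coefficient that tends to one as $n$ grows. Enlarging the whole simplex from its best vertex comes from Torczon's multidirectional search~\cite{Tor91}.

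Outside simplex search, randomized methods that estimate curvature from function values learn the Hessian of a quadratic~\cite{Lev11,Sti16,Gla22}. Cutting--plane methods minimize convex functions from values or comparisons with better query bounds than ours~\cite{Pro96,Kar21}; see also the recent work~\cite{Ric26}. We claim no new oracle complexity bound. Our subject is what simplex moves can achieve.

We borrow three ideas. Adapting the search to the net displacement goes back to Rosenbrock~\cite{Ros60}, and the update that emerges in Theorem~\ref{thm:rankone} has the form of the evolution--path update of Hansen and Ostermeier~\cite{Han01}. Trace--determinant potentials are due to Byrd and Nocedal~\cite{Byr89}, and a scale--free version appears in~\cite{Gla22}. The use of the mean vertex value and the one--step estimate in Lemma~\ref{lem:accept} adapt arguments of~\cite{Cao23,CHW25}.

\subsection{Notation}

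Throughout, $n\ge2$ and $N=n+1$. Constants in $\cO(\cdot)$ and $\Omega(\cdot)$ are absolute. The Euclidean norm is $|\cdot|$, and $\|d\|_H=(d^\top Hd)^{1/2}$ for $H\succ0$. For a nondegenerate simplex $\Theta=\{x_1,\dots,x_N\}$ we use:
\begin{itemize}
\item $c=\frac1N\sum_ix_i$: the centroid;
\item $C=\sum_i(x_i-c)(x_i-c)^\top\succ0$: the scatter matrix;
\item $\|d\|_\Theta=(d^\top C^{-1}d)^{1/2}$: the norm of the simplex;
\item $\bar f$, $f_{\min}$, $f_{\max}$: the mean, least and greatest values of $f$ at the vertices.
\end{itemize}
If $X$ has columns $x_i-c$, then $X^\top C^{-1}X$ is the orthogonal projector onto the vectors with zero sum. Therefore
\begin{equation}\label{eq:own}
(x_i-c)^\top C^{-1}(x_l-c)=\delta_{il}-\frac1N,
\qquad
\Big\|\sum_iu_ix_i\Big\|_\Theta^2=\sum_iu_i^2\quad\text{if }\sum_iu_i=0 .
\end{equation}
In particular, every simplex is regular in its own norm.

The method has one integer parameter $\rho\ge10^8n^2$. We set
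\[
M=\rho^2,\qquad T=200n^2\rho,\qquad \cB(\Theta)=\{y:\|y-c\|_\Theta\le2\rho\}.
\]

\section{Intuition and Preliminaries}\label{sec:prelim}

\subsection{Intuition}

Suppose that a simplex is large enough for the curvature of $f$ to matter, and that it still travels downhill for many times its own length. Strong convexity limits the true distance covered. The simplex must therefore be too thin in the direction of travel, and it should be stretched in that direction.

A Nelder--Mead move can only stretch along the median of the worst vertex. In high dimension that median is nearly orthogonal to the direction of travel, and it is $f$ that decides which vertex is worst. We thus need coefficients whose combined effect depends on the net displacement and not on the order of the moves. Such coefficients exist.

\subsection{Exact Geometry of Labelled Steps}

Nothing in this subsection depends on $f$.

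\begin{definition}[Labelled Step]\label{def:step}
Let each vertex $x_i$ carry a real label $m_i$. For an index $w$, put
\begin{equation}\label{eq:alpha}
\bar x=\frac1n\sum_{i\ne w}x_i,\qquad
b=\frac1n\Big(1+\sum_{i\ne w}m_i\Big),\qquad
\alpha=\frac{(n+1)\,b}{(n+2)\,m_w-b}.
\end{equation}
The \emph{labelled step} at $w$ replaces $(x_w,m_w)$ by
\begin{equation}\label{eq:step}
x'=\bar x+\alpha(\bar x-x_w),\qquad m'=b+\alpha(b-m_w).
\end{equation}
A \emph{walk} starts from a simplex $\Theta_0$ with all labels equal to $M$. It takes labelled steps at arbitrary indices, a step being allowed only while all labels are below $2M$. The walk is \emph{complete} if some label is at least $2M$.
\end{definition}

The step is an expansion if $m_w<b$, a reflection if $m_w=b$, and an outside contraction if $m_w>b$. Let $c_0$ and $C_0$ belong to $\Theta_0$. Within a walk we abbreviate $\|\cdot\|_{\Theta_0}$ to $\|\cdot\|$. Define
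\[
K(x,y)=M^2+\frac MN+M\,(x-c_0)^\top C_0^{-1}(y-c_0).
\]

\begin{lemma}[Conservation Law]\label{lem:law}
Every step of a walk is well defined and has $|\alpha-1|\le7/\rho$. Every simplex of the walk is nondegenerate and satisfies, for all $i$ and $l$,
\begin{gather}
K(x_i,x_l)=m_im_l+m_i\delta_{il},\label{eq:law}\\
M-1\le m_i\le2M+5\rho,\qquad |m_i-m_l|\le4\rho.\label{eq:labels}
\end{gather}
\end{lemma}

\begin{proof}
At the start, \eqref{eq:law} follows from \eqref{eq:own}, and \eqref{eq:labels} is clear. Suppose that both hold and that all labels are below $2M$. Then $M-1\le b\le2M+1$ and $|m_w-b|\le4\rho+1$, so
\[
\Big|\frac{(n+2)m_w-b}{(n+1)b}-1\Big|=\frac{n+2}{n+1}\cdot\frac{|m_w-b|}{b}\le\frac6\rho .
\]
Hence $\alpha$ is defined, $|\alpha-1|\le7/\rho$, and $0<m'\le2M+5\rho$. The new simplex is nondegenerate because $\alpha\neq0$.

The function $K$ is affine in each argument, and $\sum_{i\ne w}m_i=nb-1$. Averaging \eqref{eq:law} gives
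\[
K(\bar x,x_l)=b\,m_l\quad(l\ne w),\qquad
K(\bar x,x_w)=\Big(b-\frac1n\Big)m_w,\qquad
K(\bar x,\bar x)=\Big(b-\frac1n\Big)b .
\]
Since $x'=(1+\alpha)\bar x-\alpha x_w$, we get $K(x',x_l)=m'm_l$ for $l\ne w$. Moreover,
\begin{align*}
K(x',x')-m'^2-m'
&=-\frac{(1+\alpha)^2b}{n}+\frac{2\alpha(1+\alpha)m_w}{n}+\alpha^2m_w-(1+\alpha)b+\alpha m_w\\
&=\frac{1+\alpha}{n}\Big[\alpha\big((n+2)m_w-b\big)-(n+1)b\Big]=0 .
\end{align*}
Thus \eqref{eq:law} holds after the step.

It remains to recover \eqref{eq:labels} for the new simplex. Put $y_i=\rho\,C_0^{-1/2}(x_i-c_0)$ and $\psi(y)=(h^2+|y|^2)^{1/2}$, where $h^2=M^2+M/N+1/4$. As the labels are positive, \eqref{eq:law} gives
\[
m_i+\tfrac12=\psi(y_i),\qquad |y_i-y_l|^2=m_i+m_l+(m_i-m_l)^2\quad(i\ne l).
\]
The first identity shows that $m_i\ge M-1$. By convexity, $\psi\le2.1M$ on the segment $[y_i,y_l]$, so there $|\nabla\psi|^2=1-h^2/\psi^2\le7/9$. Therefore
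\[
(m_i-m_l)^2\le\tfrac79\big(m_i+m_l+(m_i-m_l)^2\big),
\]
which yields $(m_i-m_l)^2\le\frac72(m_i+m_l)\le16M$.
\end{proof}

\begin{theorem}[A Walk Is a Rank--One Update]\label{thm:rankone}
Let a simplex of a walk have centroid $c_0+z$ and scatter matrix $C$. Let $m_-$, $\bar m$ and $m_+$ be its least, mean and greatest labels. Then
\begin{equation}\label{eq:dist}
M\|z\|^2=\bar m^2-M^2+\frac{\bar m-M}{N},
\end{equation}
and for some $M'\in[M,M+2]$,
\begin{equation}\label{eq:rankone}
\frac{m_-}{M}\Big(C_0+\frac{zz^\top}{M'}\Big)\preceq C\preceq\frac{m_+}{M}\Big(C_0+\frac{zz^\top}{M'}\Big),
\qquad \log\frac{m_+}{m_-}\le\frac5\rho .
\end{equation}
\end{theorem}

\begin{proof}
Choose affine coordinates with $c_0=0$ and $C_0=I$, and put $a=\bar m+1/N$. Averaging \eqref{eq:law} gives $K(x_i,z)=am_i$ and $K(z,z)=a\bar m$. The second identity is \eqref{eq:dist}.

Write any $d\in\R^n$ as $\sum_iu_ix_i$ with $\sum_iu_i=0$. The constant term of $K$ cancels, and we obtain
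\[
M|d|^2=\Big(\sum_iu_im_i\Big)^2+\sum_im_iu_i^2,\qquad M\,z^\top d=a\sum_iu_im_i .
\]
So $Q=I-Mzz^\top/a^2$ satisfies $d^\top Qd=\frac1M\sum_im_iu_i^2$. By \eqref{eq:own}, this gives
\[
\frac{m_-}{M}\,C^{-1}\preceq Q\preceq\frac{m_+}{M}\,C^{-1}.
\]
Now invert. The Sherman--Morrison formula gives $Q^{-1}=I+zz^\top/M'$ with
\[
M'=\frac{a^2-M|z|^2}{M}=M+\frac{1+a/M}{N}\in[M,M+2].
\]
The bound on $m_+/m_-$ follows from \eqref{eq:labels}.
\end{proof}

The relative error $5/\rho$ does not grow with the length of the walk. We record the numerical consequences that are used later.

\begin{corollary}[Bounds along a Walk]\label{cor:num}
Every simplex of a walk satisfies
\begin{equation}\label{eq:num}
m_+\le2.01M,\qquad\|z\|^2\le3.01M,\qquad0.99\,C_0\preceq C\preceq8.1\,C_0 .
\end{equation}
The last simplex of a complete walk also satisfies
\begin{equation}\label{eq:complete}
\|z\|^2\ge2.9M',\qquad C\succeq1.99\,C_0 .
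\end{equation}
In the norm $\|\cdot\|$, each vertex is within $2.85$ of the current centroid, and each point $2x_i-x_l$ is within $9$ of it. All these points lie in $\cB(\Theta_0)$. A step moves the centroid by at most $6/n$.
\end{corollary}

\begin{proof}
Insert \eqref{eq:labels} into Theorem~\ref{thm:rankone}. For a complete walk, use $m_-\ge2M-4\rho$. The distances follow from $\|x_i-c\|_\Theta\le1$, $\sqrt{8.1}<2.85$ and $\|z\|\le1.74\rho$. A step moves the centroid by $-(1+\alpha)(x_w-c)/n$.
\end{proof}

\subsection{Assumptions and Preliminaries}

The following assumption is in force from now on.

\begin{assumption}\label{as:convex}
The function $f:\R^n\to\R\cup\{+\infty\}$ is convex and attains its minimum $f^\star$ at a point $x^\star$. The initial simplex $\Theta^{(0)}$ is nondegenerate, and $\Delta:=\bar f(\Theta^{(0)})-f^\star$ is finite.
\end{assumption}

\begin{definition}[Conditioning in a Norm]
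Let $H\succ0$ and $\kappa\ge1$. We say that $f$ is \emph{$(H,\kappa)$--conditioned} on a convex set $U$ if it is differentiable on an open set containing $U$ and, for all $x,y\in U$,
\[
\|\nabla f(x)-\nabla f(y)\|_{H^{-1}}\le\|x-y\|_H,\qquad
f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\frac1{2\kappa}\|y-x\|_H^2 .
\]
\end{definition}

The first inequality implies
\begin{equation}\label{eq:upper}
f(y)\le f(x)+\nabla f(x)^\top(y-x)+\tfrac12\|y-x\|_H^2\qquad(x,y\in U).
\end{equation}
An $L$--smooth, $\mu$--strongly convex function is $(LI,L/\mu)$--conditioned, but another $H$ may give a far smaller $\kappa$. A quadratic with Hessian $H\succ0$ is $(H,1)$--conditioned.

\section{Our Algorithm}\label{sec:alg}

Each \emph{round} of Algorithm~\ref{alg} is a walk that always moves the worst vertex, followed by halving or doubling about the best vertex. Ties may be broken by any rule.

\begin{algorithm}[ht]
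\caption{Labelled Simplicial Search Method}\label{alg}
\begin{algorithmic}[1]
\Require A nondegenerate simplex $\Theta^{(0)}$ and an integer $\rho\ge10^8n^2$; $M=\rho^2$, $T=200n^2\rho$.
\For{$j=0,1,2,\dots$}
\State Let $x_1,\dots,x_N$ be the vertices of $\Theta^{(j)}$. Set $m_i\gets M$ for all $i$, and $t\gets0$.
\While{$t<T$ and $\max_im_i<2M$}
\State Let $x_w$ be a worst vertex. Compute $(x',m')$ from \eqref{eq:alpha} and \eqref{eq:step}.
\If{$f(x')<f(x_w)$}
\State Accept: $(x_w,m_w)\gets(x',m')$ and $t\gets t+1$.
\Else
\State Reject, and leave the while loop.
\EndIf
\EndWhile
\State Let $p$ be a best vertex.
\If{$\max_im_i\ge2M$ and $f(2x_i-p)\le f_{\min}(\Theta^{(j)})$ for all $i$}
\State Dilate: $\Theta^{(j+1)}\gets\{2x_i-p\}_{i=1}^N$.
\Else
\State Shrink: $\Theta^{(j+1)}\gets\{(x_i+p)/2\}_{i=1}^N$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Like the Nelder--Mead method, LSSM only compares values and forms affine combinations. It is therefore invariant under affine changes of variables and under strictly increasing transformations of $f$. A labelled step takes $\cO(n)$ arithmetic operations if the sum of the vertices is stored. A round uses at most $T+2n$ evaluations.
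\end{remark}

When we study a single round, $\Theta_0,\dots,\Theta_t$ denotes its walk, $z=c_t-c_0$, and $\Theta_+$ is the simplex passed to the next round. Other quantities carry the same subscripts. Thus $C_+=4C_t$ after a dilation and $C_+=C_t/4$ after a shrink.

\begin{lemma}[Monotonicity]\label{lem:mono}
We have $\bar f_0\ge\dots\ge\bar f_t$, and $\bar f_+\le\bar f_t$ after a shrink. None of $\bar f$, $f_{\min}$, $f_{\max}$ is larger on $\Theta_+$ than on $\Theta_0$.
\end{lemma}

\begin{proof}
An accepted step lowers one vertex value. By convexity, a shrink raises none. After a dilation, every vertex value is at most $f_{\min}(\Theta_0)$.
\end{proof}

\section{Complexity on Strongly Convex Smooth Functions}\label{sec:sc}

\subsection{The Potential Function}

For a simplex $\Theta$ and a matrix $H\succ0$, set $B=2\cdot10^4$ and
\begin{align*}
\tau&=\tr(HC)&&\text{(size)},\\
\Phi&=n\log(\tau/n)-\log\det(HC)&&\text{(shape)},\\
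E&=\bar f-\inf_{\cB(\Theta)}f&&\text{(decrease within reach)},\\
r&=\max\{1,\ E/(Bn\rho\tau)\}&&\text{(large if the simplex is too small)}.
\end{align*}
The shape term is unchanged by shrinking or dilating, and $\Phi\ge0$ by the AM--GM inequality. Our potential is
\[
V(\Theta,H)=\Phi+15n\log r+\tfrac14\log\tau .
\]

Convexity extends the information in $E$ beyond $\cB(\Theta)$:
\begin{equation}\label{eq:reach}
\bar f-f(y)\le\lambda E\qquad\text{if }\lambda\ge1\text{ and }\|y-c\|_\Theta\le2\rho\lambda .
\end{equation}
Indeed, $f(c)\le\bar f$, so $\bar f-E\le f(c+(y-c)/\lambda)\le(1-1/\lambda)\bar f+f(y)/\lambda$. In particular, $E/\rho$ and $V$ are nonincreasing functions of $\rho$.

\begin{lemma}[The Potential Controls the Gap]\label{lem:gap}
If $\|c-x^\star\|_H\le R$ and $V=V(\Theta,H)\le0$, then
\[
\bar f-f^\star\le Bn(\rho+R\sqrt n)\,e^{2V}.
\]
\end{lemma}

\begin{proof}
Let $\lambda_1$ be the least eigenvalue of $HC$. The AM--GM inequality gives $\det(HC)\le\lambda_1(\tau/(n-1))^{n-1}$, and hence $\lambda_1\ge\tau e^{-\Phi}/(en)$. Since $\|c-x^\star\|_\Theta\le R/\sqrt{\lambda_1}$, inequality \eqref{eq:reach} yields
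\[
\bar f-f^\star\le\Big(1+\frac{R}{2\rho\sqrt{\lambda_1}}\Big)E
\le Bn\big(\rho\,r\tau+R\sqrt n\;r\sqrt\tau\,e^{\Phi/2}\big).
\]
Finally, $r\tau\le e^{4V}\le e^{2V}$ and $r\sqrt\tau e^{\Phi/2}\le e^{2V}$.
\end{proof}

In the lemmas on a single round, $H$ is fixed and $\tau,\Phi,E,r,V$ refer to $\Theta_0$. Since $C_0\preceq\tau H^{-1}$,
\begin{equation}\label{eq:norms}
\|d\|_H^2\le\tau\|d\|^2,\qquad g^\top C_0\,g\le\tau\|g\|_{H^{-1}}^2 .
\end{equation}

\begin{lemma}[Maximum Increase due to a Round]\label{lem:any}
Every round satisfies $E_+\le6.7E$, $\;0.99\tau/4\le\tau_+\le32.4\tau$, and
\begin{equation}\label{eq:shape}
\Phi_+-\Phi\le\frac{5n}\rho+n\log\Big(1+\frac{\|z\|_H^2}{M\tau}\Big)-\log\Big(1+\frac{\|z\|^2}{M'}\Big)\le1.4n .
\end{equation}
Consequently, $V_+\le V+52n$.
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:num}, $c_+\in\cB(\Theta_0)$, and every point of $\cB(\Theta_+)$ is within $2\rho+2\cdot2.85\cdot2\rho=13.4\rho$ of $c_0$. As $\bar f_+\le\bar f_0$, inequality \eqref{eq:reach} gives $E_+\le6.7E$. The bounds on $\tau_+$ follow from \eqref{eq:num}.

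For the first inequality in \eqref{eq:shape}, apply the upper bound in \eqref{eq:rankone} to the trace and the lower bound to the determinant. The second follows from $\|z\|_H^2\le3.01M\tau$. Finally $r_+\le28r$, so
\[
V_+-V\le1.4n+15n\log28+\tfrac14\log32.4\le52n.\qedhere
\]
\end{proof}

\subsection{Sufficient Conditions for Acceptance and Dilation}

Call a round \emph{good for $H$} if $f$ is $(H,\kappa)$--conditioned on $\cB(\Theta_0)$ for some $\kappa$ with $\rho\ge10^8\kappa n^2$. By Corollary~\ref{cor:num}, this set contains every point evaluated in the round, including a rejected one. In a good round, define the \emph{slope}
\[
\sigma_k=\big(\nabla f(c_k)^\top C_0\nabla f(c_k)\big)^{1/2},\qquad0\le k\le t,
\]
which is the dual norm of the gradient with respect to $\|\cdot\|$. From \eqref{eq:upper}, \eqref{eq:norms} and Corollary~\ref{cor:num},
\begin{equation}\label{eq:slow}
|\sigma_{k+1}-\sigma_k|\le\frac{6\tau}{n},\qquad
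0\le\bar f_k-f(c_k)\le\frac{\tr(HC_k)}{2N}\le2\tau .
\end{equation}

\begin{lemma}[Sufficient Condition for Acceptance]\label{lem:accept}
In a good round, a step tried from $\Theta_k$ with $\sigma_k\ge50n\tau$ is accepted, and $\bar f_k-\bar f_{k+1}\ge\sigma_k/(3n^2)$.
\end{lemma}

\begin{proof}
Let $v_i=\nabla f(c_k)^\top(x_i-c_k)$ and $v=\max_iv_i$. Then $\sum_iv_i=0$, and $\sum_iv_i^2\ge0.99\sigma_k^2$ by \eqref{eq:num}. The numbers $v-v_i$ are nonnegative and sum to $Nv$, so $\sum_i(v-v_i)^2\le N^2v^2$. This means $\sum_iv_i^2\le nNv^2$, and hence $v\ge0.8\sigma_k/n$.

The trial point satisfies $x'-c_k=-s(x_w-c_k)$ with $s=\alpha+(1+\alpha)/n\in[0.99,2.01]$. Put $q=\frac12\|x_w-c_k\|_H^2\le4.05\tau$. Since $x_w$ is a worst vertex, convexity and \eqref{eq:upper} give
\[
f(c_k)+v\le f(x_w)\le f(c_k)+v_w+q,\qquad f(x')\le f(c_k)-sv_w+s^2q .
\]
Thus $v_w\ge v-q$, and
\[
f(x_w)-f(x')\ge(1+s)v-(s+s^2)q\ge\frac{\sigma_k}{n}-25\tau\ge\frac{\sigma_k}{2n}.
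\]
Divide by $N\le3n/2$.
\end{proof}

\begin{lemma}[Sufficient Condition for Dilation]\label{lem:dilate}
If a good round has $\sigma_k>360\,rn\tau$ for all $0\le k\le t$, then it ends with a dilation.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:accept}, no step is rejected, and each step lowers the mean value by at least $120r\tau/n$. The total decrease is at most $\bar f_0-f(c_t)\le E\le Bn\rho r\tau$. Hence $t\le Bn^2\rho/120<T$, so the walk is complete.

It remains to check the test on the dilated vertices. By \eqref{eq:complete}, $\|z\|\ge1.7\rho$, so $t\ge1.7\rho n/6\ge120n^2$. For $k\le60n^2$, \eqref{eq:slow} gives $\sigma_0\le\sigma_k+360n\tau\le2\sigma_k$. By Lemma~\ref{lem:accept}, the first $60n^2$ steps therefore lower the mean by at least $10\sigma_0$. In the same way, the last $60n^2$ steps lower it by at least $10\sigma_t$.

Since $\|2x_i-p-c_t\|\le9$, inequalities \eqref{eq:upper} and \eqref{eq:norms} now give
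\[
f(2x_i-p)\le\bar f_t+9\sigma_t+41\tau\le\bar f_0-10\sigma_0-\sigma_t+41\tau .
\]
On the other hand, $f_{\min}(\Theta_0)\ge f(c_0)-\sigma_0\ge\bar f_0-2\tau-\sigma_0$. As $\sigma_t\ge43\tau$, the test succeeds.
\end{proof}

\subsection{Decrease of the Potential}

\begin{lemma}[The Size Adjusts]\label{lem:size}
A good round satisfies $r_+\le\max\{1,0.85r\}$.
\end{lemma}

\begin{proof}
After a dilation, \eqref{eq:complete} gives $\tau_+\ge7.96\tau$, while $E_+\le6.7E$. The claim follows because $6.7/7.96<0.85$.

After a shrink, Lemma~\ref{lem:dilate} provides an index $k$ with $\sigma_k\le360rn\tau$. Every $y\in\cB(\Theta_+)$ has $\|y-c_k\|\le2.85\rho+4\rho\le7\rho$, so convexity gives $f(y)\ge f(c_k)-7\rho\sigma_k$. Also $\bar f_+\le\bar f_k\le f(c_k)+2\tau$. Hence $E_+\le2\tau+7\rho\sigma_k\le2521\,rn\rho\tau$. With $\tau_+\ge0.99\tau/4$, we obtain $E_+/(Bn\rho\tau_+)\le0.51r$.
\end{proof}

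\begin{lemma}[Minimum Decrease due to a Good Round]\label{lem:drop}
A good round satisfies $V_+\le V-1/10$.
\end{lemma}

\begin{proof}
If $r\ge2$, Lemmas~\ref{lem:any} and~\ref{lem:size} give
\[
V_+-V\le1.4n+15n\log0.85+\tfrac14\log32.4\le-1 .
\]

Suppose that $r<2$. By Lemma~\ref{lem:size}, $r_+\le r$. Both $f(c_0)$ and $f(c_t)$ are at most $\bar f_0$, so strong convexity at the midpoint gives
\[
\bar f_0-E\le f\Big(\frac{c_0+c_t}{2}\Big)\le\bar f_0-\frac{\|z\|_H^2}{8\kappa}.
\]
Therefore $\|z\|_H^2\le8\kappa E\le16\kappa Bn\rho\tau$, and
\[
\frac{n\|z\|_H^2}{M\tau}\le\frac{16B\kappa n^2}{\rho}\le0.0032 .
\]
Inserting this in \eqref{eq:shape} and \eqref{eq:rankone} yields
\[
\Phi_+-\Phi\le0.01-\log\Big(1+\frac{\|z\|^2}{M'}\Big),\qquad\tr(HC_t)\le2.02\tau .
\]
After a shrink, $V_+-V\le0.01+\frac14\log0.505<-0.1$. After a dilation the walk is complete, so \eqref{eq:complete} gives $V_+-V\le0.01-\log3.9+\frac14\log8.08<-0.8$.
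\end{proof}

\subsection{Worst--Case Complexity (I)}

Let $N_\varepsilon$ be the number of evaluations made until the first simplex $\Theta^{(j)}$ with $\bar f(\Theta^{(j)})-f^\star\le\varepsilon$ is produced. Its best vertex and its centroid are both $\varepsilon$--optimal. We write $c^{(j)}$ and $C^{(j)}$ for the centroid and scatter matrix of $\Theta^{(j)}$.

\begin{theorem}[Complexity under Strong Convexity]\label{thm:sc}
Let $f$ be $(H,\kappa)$--conditioned on $\R^n$, let $0<\varepsilon<\Delta$, and put
\[
\chi=\max\big\{2,\ \Delta/\lambda_{\min}(HC^{(0)})\big\}.
\]
\begin{enumerate}
\item[(a)] If $\rho\ge10^8\kappa n^2$, then $N_\varepsilon=\cO\big(n^2\rho\,(n\log(\kappa\chi)+\log(\rho\Delta/\varepsilon))\big)$. In particular, for $\rho=\lceil10^8\kappa n^2\rceil$,
\[
N_\varepsilon=\cO\Big(\kappa n^4\Big(n\log(\kappa\chi)+\log\frac\Delta\varepsilon\Big)\Big).
\]
\item[(b)] If round $j$ uses $\rho_j=10^8n^2(j+1)$, which requires no knowledge of $f$, then
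\[
N_\varepsilon=\cO\Big(n^4\Big(n\kappa+n\log\chi+\log\frac\Delta\varepsilon\Big)^2\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Dividing $f$, $H$ and $\varepsilon$ by $\Delta$ changes neither the run nor $\kappa$ and $\chi$. So assume $\Delta=1$, and let $V_j=V(\Theta^{(j)},H)$.

On the initial simplex, strong convexity gives $\tau/(2\kappa N)\le\bar f-f(c)\le1$, so $\tau\le3\kappa n$. Also $\lambda_{\min}(HC^{(0)})\ge1/\chi$ and $E\le1$. Hence $\Phi\le n\log(3\kappa\chi)$ and $r\le\chi$, and so $V_0\le\cO(n\log(\kappa\chi))$.

By Lemma~\ref{lem:mono}, $f(c^{(j)})\le f^\star+1$, so $\|c^{(j)}-x^\star\|_H\le\sqrt{2\kappa}$. If $\rho\ge10^8\kappa n^2$ and $V_j\le0$, Lemma~\ref{lem:gap} therefore gives
\begin{equation}\label{eq:final}
\bar f(\Theta^{(j)})-f^\star\le\rho^2e^{2V_j}.
\end{equation}

(a) Every round is good, so $V_j\le V_0-j/10$. By \eqref{eq:final}, $\cO(n\log(\kappa\chi)+\log(\rho/\varepsilon))$ rounds suffice. Each costs $\cO(n^2\rho)$ evaluations.

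(b) Compute $V_j$ with $\rho_j$. Raising $\rho$ between rounds does not raise the potential. All rounds with $j+1\ge\kappa$ are good, and there are fewer than $\kappa$ others. Lemmas~\ref{lem:any} and~\ref{lem:drop} give $V_j\le V_0+53n\kappa-j/10$. By \eqref{eq:final} with $\rho=\rho_j$, it suffices to take $J=\cO(n\kappa+n\log\chi+\log(1/\varepsilon))$ rounds. Each costs $\cO(n^4J)$ evaluations.
\end{proof}

\begin{remark}[The Role of $L/\mu$]
Let $f$ also be $L$--smooth and $\mu$--strongly convex in the Euclidean norm. Start from a regular simplex of radius $\delta_0$ whose centroid is at distance $R_0$ from $x^\star$. Then $H\succeq\mu I$, $C^{(0)}=\frac Nn\delta_0^2I$ and $\Delta\le\frac L2(R_0^2+\delta_0^2)$. Hence
\[
\chi\le\max\Big\{2,\ \frac L\mu\Big(1+\frac{R_0^2}{\delta_0^2}\Big)\Big\}.
\]
Every strongly convex quadratic is thus solved in $\cO(n^5\log\chi+n^4\log(\Delta/\varepsilon))$ evaluations, with the same $\rho$ for all of them.
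\end{remark}

\begin{remark}[Separation from Regular Simplices]\label{rem:sep}
Consider any method whose simplices are regular, whose consecutive simplices share a vertex, and whose mean value never increases. RSSM has these properties on convex functions~\cite[Section~5.1]{CHW25}. Take $f(y)=\frac12(y_1^2+\Lambda\sum_{i\ge2}y_i^2)$ with $\Lambda\ge2$, and start with centroid $(1,0,\dots,0)$ and radius $\Lambda^{-1/2}$.

A regular simplex of radius $\delta$ has $\bar f=f(c)+\delta^2(1+(n-1)\Lambda)/(2n)$. Initially $\bar f\le1$, so $\delta\le2/\sqrt\Lambda$ throughout, and each iteration moves the centroid by at most $4/\sqrt\Lambda$. A vertex with $f\le1/8$ has $y_1\le1/2$, and reaching one takes at least $\sqrt\Lambda/8-1/2$ iterations. From the same simplex, LSSM needs $\cO(n^5\log\Lambda)$ evaluations.
\end{remark}

\section{Complexity on Functions with a Varying Hessian}\label{sec:vary}

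In this section $\rho=2\cdot10^8n^2$, whatever the function. A round then costs $\cO(n^4)$ evaluations. We assume that $f$ is $C^2$ with positive definite Hessian on its open domain, and we let the reference matrix $H$ follow the simplex.

Let $p_0$ be a best vertex of $\Theta^{(0)}$. For $j\ge1$, let $p_j$ be the vertex about which round $j-1$ shrank or dilated, so that $p_j\in\Theta^{(j)}$. Put
\[
A_j=\nabla^2f(p_j),\qquad H_j=\sqrt2\,A_j,\qquad V_j=V(\Theta^{(j)},H_j),\qquad\zeta=\frac1{400n}.
\]
Call round $j$ \emph{calm} if $\cB(\Theta^{(j)})$ lies in the domain of $f$ and $e^{-\zeta}A_j\preceq\nabla^2f\preceq e^{\zeta}A_j$ on that set.

\subsection{Change of Norm and Total Curvature}

\begin{lemma}[Change of Norm]\label{lem:change}
If $e^{-\xi}A_j\preceq A_{j+1}\preceq e^{\xi}A_j$, then $V_{j+1}\le V_j+52n+18n\xi$. If round $j$ is calm, then $V_{j+1}\le V_j-1/20$.
\end{lemma}

\begin{proof}
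On a fixed simplex, replacing $H_j$ by $H_{j+1}$ changes $\log\tau$ and $\log r$ by at most $\xi$, and $\Phi$ by at most $2n\xi$. So it changes $V$ by at most $18n\xi$, and Lemma~\ref{lem:any} gives the first claim.

In a calm round, $H_j/2\preceq\nabla^2f\preceq H_j$ on $\cB(\Theta^{(j)})$, so the round is good for $H_j$ with $\kappa=2$. Since $p_{j+1}\in\cB(\Theta^{(j)})$, we may take $\xi=\zeta$. Lemma~\ref{lem:drop} gives $V_{j+1}-V_j\le-0.1+0.045$.
\end{proof}

For $j\ge1$ and a vertex $y_i$ of $\Theta^{(j)}$, let $\varphi_{ij}(u)=f(p_j+u(y_i-p_j))$. Let $h_j=1$ if round $j-1$ ended with a shrink, and $h_j=1/2$ if it ended with a dilation. Define the second differences
\[
D_{ij}=\varphi_{ij}(0)-2\varphi_{ij}(h_j)+\varphi_{ij}(2h_j).
\]
The three points involved are vertices just before or just after that operation. Moreover,
\begin{equation}\label{eq:second}
D_{ij}\ge h_j^2\min_{[0,2h_j]}\varphi_{ij}''\ge0 .
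\end{equation}

\begin{lemma}[Total Curvature]\label{lem:total}
We have $\sum_{j\ge1}\sum_iD_{ij}\le4N\Delta$.
\end{lemma}

\begin{proof}
Let $x_i$ be the vertices at the end of the walk in round $j-1$, so that $f(x_i)\ge f(p_j)$. After a shrink,
\[
f(x_i)-f(y_i)=\tfrac12\big(f(x_i)-f(p_j)\big)+\tfrac12D_{ij}\ge\tfrac12D_{ij}.
\]
So the round lowers $\bar f$ by at least $\sum_iD_{ij}/(2N)$. After a dilation,
\[
D_{ij}\le f(y_i)-f(p_j)\le f_{\min}(\Theta^{(j-1)})-f_{\min}(\Theta^{(j)}).
\]
In both cases, by Lemma~\ref{lem:mono}, the round lowers $\bar f+f_{\min}$ by at least $\sum_iD_{ij}/(2N)$. This quantity is initially at most $2f^\star+2\Delta$ and is never below $2f^\star$.
\end{proof}

\subsection{A Linear Rate That Depends Only on the Dimension}

\begin{theorem}[Universal Linear Rate]\label{thm:c2}
There is an absolute constant $\theta>0$ with the following property. Let $f\in C^2(\R^n)$ have a minimizer and a positive definite Hessian everywhere. Then, from every nondegenerate initial simplex, the best value $f^{\rm best}_k$ among the first $k$ evaluations satisfies
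\[
\limsup_{k\to\infty}\,\big(f^{\rm best}_k-f^\star\big)^{1/k}\le\exp(-\theta/n^4).
\]
\end{theorem}

\begin{proof}
The function is convex and has a unique minimizer, so $U=\{f\le f_{\max}(\Theta^{(0)})\}$ is compact and convex. It contains all vertices of the run, and $\nabla^2f\succeq\mu I$ on $U$ for some $\mu>0$. By \eqref{eq:second}, $D_{ij}\ge\mu|y_i-p_j|^2/4$. Lemma~\ref{lem:total} then shows that the diameter of $\Theta^{(j)}$ tends to zero. So does the diameter of $\cB(\Theta^{(j)})$.

The Hessian is uniformly continuous on a neighborhood of $U$, so all but finitely many rounds are calm. By Lemma~\ref{lem:change}, $V_j+j/20$ is bounded above. The numbers $\|c^{(j)}-x^\star\|_{H_j}$ are bounded too. Lemma~\ref{lem:gap} shows that $e^{j/10}(\bar f(\Theta^{(j)})-f^\star)$ is bounded. Each round costs $\cO(n^4)$ evaluations, and the claim follows.
\end{proof}

\subsection{Worst--Case Complexity (II)}

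Self--concordance makes the number of rounds that are not calm explicit. It allows the curvature to vary without bound over the domain, as it does for logarithmic barriers.

\begin{assumption}\label{as:selfc}
In addition to Assumption~\ref{as:convex}, the domain of $f$ is open, and $f$ tends to $+\infty$ at its boundary. On the domain, $f$ is $C^3$, has positive definite Hessian, and satisfies
\[
|D^3f(x)[d,d,d]|\le2\big(d^\top\nabla^2f(x)\,d\big)^{3/2}\qquad\text{for all }d\in\R^n .
\]
\end{assumption}

\begin{theorem}[Complexity under Self--Concordance]\label{thm:selfc}
Suppose that Assumption~\ref{as:selfc} holds. Let $\chi\ge2$ be such that the eigenvalues of $A_0C^{(0)}$ lie in $[1/\chi,\chi]$. Then, for $0<\varepsilon<1$,
\[
N_\varepsilon=\cO\Big(n^{12}(1+\Delta)^2+n^5\log\chi+n^4\log\frac1\varepsilon\Big).
\]
\end{theorem}

\begin{proof}
We use the estimates \eqref{eq:dikin}--\eqref{eq:level} from the Appendix. Fix $j\ge1$, and put $s_i=\|y_i-p_j\|_{A_j}$ for the vertices $y_i$ of $\Theta^{(j)}$. Let $S=\sum_is_i^2$. The centroid minimizes the sum of squared distances to the vertices, so $\tr(A_jC^{(j)})\le S$. Every $y\in\cB(\Theta^{(j)})$ has $\|y-p_j\|_{\Theta^{(j)}}\le3\rho$, and hence $\|y-p_j\|_{A_j}\le3\rho\sqrt S$.

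By \eqref{eq:dikin}, round $j$ is calm if $3\rho\sqrt S\le\zeta/3$. If it is not calm, then $S\ge(\zeta/(9\rho))^2=\Omega(n^{-6})$. In that case \eqref{eq:second} and \eqref{eq:line} give
\[
\sum_iD_{ij}\ge\sum_i\frac{h_j^2s_i^2}{(1+2h_js_i)^2}\ge\frac1{16}\min\{1,S\}=\Omega(n^{-6}).
\]
By Lemma~\ref{lem:total}, at most $1+\cO(n^7\Delta)$ rounds are not calm.

All the points $p_j$ and $c^{(j)}$ have value at most $f^\star+\Delta$. By \eqref{eq:level}, Lemma~\ref{lem:change} always applies with $\xi=4(1+\Delta)$, and $\|c^{(j)}-x^\star\|_{H_j}\le2e^{2(1+\Delta)}$. Therefore
\[
V_j\le V_0+\cO\big(n^8(1+\Delta)^2\big)-j/20 .
\]
On the initial simplex, $\Phi\le2n\log\chi$, $r\le(1+\Delta)\chi$ and $\tau\le2n\chi$. Hence $V_0\le\cO(n\log\chi+n\Delta)$. By Lemma~\ref{lem:gap}, $\cO(n^8(1+\Delta)^2+n\log\chi+\log(1/\varepsilon))$ rounds suffice, each of cost $\cO(n^4)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

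With suitable coefficients, expansions and contractions of the worst vertex obey an exact conservation law and add up to a variable--metric update. This yields a deterministic simplex--type method whose complexity is polynomial in the dimension and only logarithmic in the part of the conditioning that a linear change of variables can remove. Three questions remain: whether the dilation can be dropped, how far the factor $n^4$ can be reduced, and whether a global guarantee holds for nonconvex functions without control of the shape.

\appendix
\section*{Appendix: Estimates for Self--Concordant Functions}

Suppose that Assumption~\ref{as:selfc} holds, and write $\|d\|_x=\|d\|_{\nabla^2f(x)}$. The estimates below are standard. By~\cite[Theorem~2.1.1]{Nes94}, if $x$ is in the domain and $s=\|y-x\|_x<1$, then $y$ is in the domain and
\begin{equation}\label{eq:dikin}
(1-s)^2\,\nabla^2f(x)\preceq\nabla^2f(y)\preceq(1-s)^{-2}\,\nabla^2f(x).
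\end{equation}
Let $\varphi(u)=f(x+ud)$ with $d\ne0$. Self--concordance says that $|((\varphi'')^{-1/2})'|\le1$. Hence, for $u\ge0$ with $x+ud$ in the domain,
\begin{equation}\label{eq:line}
\varphi''(u)\ge\frac{\|d\|_x^2}{(1+u\|d\|_x)^2}.
\end{equation}
Finally, if $f(y)\le f^\star+\Delta$, then
\begin{equation}\label{eq:level}
e^{-2(1+\Delta)}\,\nabla^2f(x^\star)\preceq\nabla^2f(y)\preceq e^{2(1+\Delta)}\,\nabla^2f(x^\star),
\qquad\|y-x^\star\|_{x^\star}\le e^{1+\Delta}.
\end{equation}
To prove this, take $x=x^\star$ and $d=y-x^\star\neq0$. Put $\ell(u)=\int_0^u\sqrt{\varphi''}$ and $\nu=\varphi'/\sqrt{\varphi''}\ge0$. Then $\nu(0)=0$ and
\[
\frac{d\varphi}{d\ell}=\nu,\qquad\frac{d\nu}{d\ell}=1-\frac{\nu\,\varphi'''}{2(\varphi'')^{3/2}}\ge1-\nu .
\]
So $\nu\ge1-e^{-\ell}$, and integration gives $\Delta\ge\ell(1)-1$. Applying \eqref{eq:dikin} along ever finer partitions of the segment shows that the Hessians at its ends agree within a factor $e^{2\ell(1)}$. By \eqref{eq:line}, $\ell(1)\ge\log(1+\|d\|_{x^\star})$. These facts give \eqref{eq:level}.

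\end{document}
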